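\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\fC}{\mathfrak{C}}

\begin{document}

\title{A multivariate CLT for typical weighted sums\\ on Vapnik--Chervonenkis classes of Borel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted sums of $n$ i.i.d.\ standardized random vectors in $\R^k$ with finite fourth moment are compared with the normal law on a given, measurably parametrized class of Borel sets of VC dimension at most $\alpha n$. No regularity of the sets is assumed. For fixed $k$ and typical weights, the error is shown to be $O(1/n)$ if $\alpha<1/2$, and at most $n^{-1/(2\alpha)+o(1)}$ if $1/2\le\alpha<1$. The last exponent is optimal for lattice summands. For discrete summands, a class of VC dimension at most $n$ can make the error equal to one for all weights.
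\end{abstract}

\section{Introduction and Main Results}

Consider independent copies $X_1,\dots,X_n$ of a random vector $X$ in $\R^k$ such that $\E X=0$, $\operatorname{cov}(X)=I_k$ and $\delta^4=\E\|X\|^4<\infty$. We write $\Phi$ for the law of a standard normal vector $Z$ in $\R^k$, and $\lambda_{n-1}$ for the uniform probability measure on the unit sphere $S^{n-1}$. Given weights $\theta\in S^{n-1}$ and a class $\fC$ of Borel sets, put
$$
F_\theta(B)=\P\Big(\sum_{j=1}^n\theta_jX_j\in B\Big),\qquad
\Delta(\theta,\fC)=\sup_{B\in\fC}|F_\theta(B)-\Phi(B)|.
$$

For equal weights and the class $\mathfrak B$ of convex Borel sets, Sazonov \cite{S68} proved that $\Delta(\theta,\mathfrak B)\le C(k)\,\E\|X\|^3/\sqrt n$; see \cite{Be,L} for the dependence on $k$. Lattice distributions attain the order $1/\sqrt n$.

Most other weights do better. For $0<\rho\le1/2$ there is a set $\mathbb Q\subseteq S^{n-1}$ with $\lambda_{n-1}(\mathbb Q)\ge1-\rho$ on which
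\begin{equation}\label{AU}
\Delta(\theta,\mathfrak B)\le C(k)\log^2(1/\rho)\,\frac{\delta^4}{n}.
\end{equation}
This is due to Klartag and Sodin \cite{KS} for $k=1$ and to Ayvazyan and Ulyanov \cite{AU} for all $k$, in both cases also for non-identically distributed summands. Edgeworth corrections were obtained by Bobkov \cite{Bo} and Ayvazyan \cite{A}. Densities of typical projections have been compared with the normal density in the log-concave case \cite{K} and after adding Gaussian noise \cite{R}.

The proofs of \eqref{AU} use convexity through a smoothing inequality, which needs the neighborhoods of the boundaries to have small Gaussian measure. A condition of this kind is necessary if one knows only that $F_\theta$ is weakly close to $\Phi$ \cite{BT}. It is also assumed, along with an entropy condition, in the empirical process theory for random projections in \cite{DZ}. And if $X$ is discrete, then for each $\theta$ there is a Borel set with $F_\theta(B)=1$ and $\Phi(B)=0$.

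In \eqref{AU}, however, the class is fixed before the weights are drawn. We ask whether, in this order, the shape of the sets matters at all, and how rich a class of arbitrary sets may be. We measure richness by the Vapnik--Chervonenkis (VC) dimension. This is the largest size of a finite set that is shattered by $\fC$, that is, all of whose subsets are cut out by members of $\fC$. To ensure measurability, we call a class $\{B_t\}$ \emph{admissible} if $t$ runs over a Borel subset of a Polish space and $\{(t,x):x\in B_t\}$ is Borel. Every countable class of Borel sets is admissible.

\begin{theorem}\label{T1}
Let $0<\alpha<1$, $0<\varepsilon<1/2$ and $n\ge n_0(k,\delta,\alpha,\varepsilon)$. Let $\fC$ be an admissible class of Borel sets in $\R^k$ of VC dimension at most $\alpha n$. Then for any $0<\rho\le1/2$ there is a set $\mathbb Q\subseteq S^{n-1}$ with $\lambda_{n-1}(\mathbb Q)\ge1-\rho$ such that, for all $\theta\in\mathbb Q$,
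\begin{equation}\label{main}
\Delta(\theta,\fC)\le C(k)\log^2(1/\rho)\,\frac{\delta^4}{n}+n^{-\frac1{2\alpha}+\varepsilon},
\end{equation}
where $C(k)$ depends only on $k$. The last term may be omitted if $\alpha<1/2$. It may also be omitted if the assumption on the VC dimension is replaced by $\#\fC\le n^{(1/2-\varepsilon)n}$.
\end{theorem}

The restrictions on the size of the class cannot be relaxed, even if one may choose the best weights.

\begin{theorem}\label{T2}
{\rm(a)} If $X$ is discrete, there is an admissible class $\fC$ of VC dimension at most $n$ such that $\Delta(\theta,\fC)=1$ for every $\theta\in S^{n-1}$.

Suppose next that $\langle w,X\rangle$ has a lattice distribution for some $w\ne0$.

{\rm(b)} There is a class $\fC$ of at most $(C\sqrt n)^n$ Borel sets such that $\Delta(\theta,\fC)\ge1/2$ for every $\theta\in S^{n-1}$.

{\rm(c)} For $0<\alpha<1$ and all large $n$, there is a finite class $\fC$ of Borel sets of VC dimension at most $\alpha n$ such that $\Delta(\theta,\fC)\ge c\,n^{-1/(2\alpha)}$ for every $\theta\in S^{n-1}$.

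Here $C$ depends on the law of $X$, and $c>0$ depends on this law and on $\alpha$.
\end{theorem}

For example, let $X$ be uniform on $\{-1,1\}^k$. Since $\prod_j\cos\theta_j\le\exp(-\frac12-\frac1{12n})$, the nested sets $\{x:\cos x_1>s\}$ already give an error of at least $c/n$. Hence the typical error on the worst class of VC dimension at most $\alpha n$ is of order
$$
n^{-1}\quad(0<\alpha<\tfrac12),\qquad n^{-\frac1{2\alpha}+o(1)}\quad(\tfrac12\le\alpha<1),\qquad 1\quad(\alpha\ge1).
$$
The exponent moves continuously from the Klartag--Sodin value to the Berry--Esseen value and then jumps to zero. The two thresholds do not depend on $k$.

Theorem \ref{T1} applies, for instance, to the sets $\{\sum_{i\le d}c_i\phi_i\le s\}$, where $\phi_1,\dots,\phi_d$ are any fixed Borel functions, because this class has VC dimension at most $d+1$. In particular it covers ellipsoids and their preimages under any fixed Borel map. It does not contain the theorem of \cite{AU}: for $k\ge2$ convex sets have infinite VC dimension, and our proof uses that the summands are identically distributed.

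In place of a smoothing inequality, we estimate the high-frequency parts of the indicators directly. Lemma \ref{L3} shows, by induction on $k$, that the class cannot detect that $F_\theta$ lives on a set of very small volume; this needs $\alpha<1$. Lemma \ref{L5} shows that any remaining discrepancy makes almost all weights approximate periods of one subset of a line. This costs a factor of about $n^{-1/2}$ per weight, which is then compared with the entropy of the class.

\section{Notation and auxiliary results}

{\it Notation.} We write $|A|$ for Lebesgue measure, $\|\cdot\|_q$ for the norm of $L^q(\R^k)$, and $\B(r)=\{x:\|x\|\le r\}$. Throughout, $n$ is sufficiently large. The threshold for $n$, the positive constants $c,C$ and the symbols $O,o$ depend only on $k$, on an upper bound for $\delta$, and on the parameters declared to be fixed. Note that $\delta^4\ge k^2$.

For $g\in[-1,1]^m$ and $J\subseteq[m]=\{1,\dots,m\}$, set
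$$
T_Jf(x)=\E f\Big(x+\sum_{j\in J}g_jX_j\Big),\qquad T=T_{[m]}.
$$
For $A\subset\R$ with $0<|A|<\infty$, set
$$
\omega_A(u)=\frac{|A\triangle(A-u)|}{2|A|}=1-\frac{|A\cap(A-u)|}{|A|}.
$$
This function is continuous, even and subadditive, and $\int(1-\omega_A)\,du=|A|$.

All classes of functions below are admissible, that is, $f_t(x)$ is Borel in $(t,x)$. The exceptional sets that we consider are then projections of Borel sets. So they are universally measurable, and Fubini's theorem applies to them.

We say that a class $\mathcal F$ has \emph{type} $(\gamma,\alpha)$ if, for every probability measure $\nu$ and every $0<\eta\le1$, it contains an $\eta$-net in $L^1(\nu)$ of size at most $n^{\gamma n}\eta^{-\alpha n}$. The type is preserved under composition with a $1$-Lipschitz function. It is also preserved by any Markov kernel $M$, such as $T_J$, since $\|Mf-Mf'\|_{L^1(\nu)}\le\|f-f'\|_{L^1(\nu M)}$. By Haussler's theorem \cite{H}, the indicators of a class of VC dimension $d$ have such nets of size at most $e(d+1)(2e/\eta)^d$. Thus, if $d\le\alpha n$, they have type $(\gamma,\alpha)$ for every fixed $\gamma>0$.

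\begin{lemma}\label{L1}
Fix $b>0$ and let $\ell=\lceil n/\log n\rceil$. Suppose that $n^{-b}\le\Psi(J)\le n^b$ for all $J\subseteq[m]$ with $\#J\le\ell$. Then there is $J$ with $\#J<\ell$ such that
$$
\Psi(J\cup\{j\})\ge\Big(1-\frac{2b\log^2n}{n}\Big)\Psi(J)\qquad\text{for all }j\notin J.
$$
\end{lemma}

\begin{proof}
Otherwise, starting from the empty set and adding a violating index $\ell$ times, we reach a set with $\Psi<n^be^{-2b\log n}=n^{-b}$.
\end{proof}

\begin{lemma}\label{L2}
Fix $0<\alpha<\alpha'\le1$ and $b\ge1$. There is a constant $b_1>0$ with the following property. Let $\mathcal H$ be a class of $[0,1]$-valued functions of type $(b,\alpha)$, let $\alpha'n\le\#I\le n$, and let $z$ and $v_j$, $j\in I$, be vectors in $\R^k$. If the $g_j$ are independent and uniform on $[-1,1]$, then the probability that some $h\in\mathcal H$ satisfies
\begin{equation}\label{peak}
h(z+g_jv_j)\ge n^{-b},\qquad\int_{-1}^1h(z+uv_j)\,du\le n^{-b_1}\qquad\text{for all }j\in I
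\end{equation}
is at most $n^{-bn}$.
\end{lemma}

\begin{proof}
We use the double sampling idea of Vapnik and Chervonenkis \cite{VC}, with many additional samples. Let $M=n^{b_0}$, where $b_0$ is a large integer, and let $b_1=b_0+b+2$. Adjoin to each $g_j$ a further $M-1$ independent copies. This gives $\#I$ groups of $M$ points of the form $z+uv_j$. If \eqref{peak} holds for $h$, then by Markov's inequality $h<n^{-b}/2$ at all new points with conditional probability at least $1-nMn^{b-b_1}\ge1/2$.

Now condition on the unordered groups. Take a net of radius $n^{-b-1}/(4M)$ for the empirical measure of all the points. It approximates each $h$ within $n^{-b}/4$ at every point. So, in the event just described, some member of the net has its strict maximum in every group at the original point. For a given member this has probability at most $M^{-\#I}$. The probability in the lemma is therefore at most
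$$
2n^{bn}(4n^{b+1}M)^{\alpha n}M^{-\alpha'n},
$$
which is at most $n^{-bn}$ when $b_0$ is large enough.
\end{proof}

\begin{lemma}\label{L3}
Fix $0<\alpha<\alpha'\le1$ and $b\ge1$. There is a constant $b'$ with the following property. Let $\alpha'n\le m\le n$, and let $\mathcal G$ be a class of $[0,1]$-valued functions of type $(b,\alpha)$ that vanish outside $\B(n^b)$. Then the set of pairs $(g,y)\in[-1,1]^m\times\B(n^b)$ such that
\begin{equation}\label{sing}
TG(y)\ge n^{-b}\quad\text{and}\quad\int G\,dx\le n^{-b'}\qquad\text{for some }G\in\mathcal G
\end{equation}
has measure at most $n^{-bn}$.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=1$ is covered by the same argument. We have $\E\|X-x\|^2=k+\|x\|^2$ and $\E\|X-x\|^4\le8\delta^4(k+\|x\|^2)^2$. So the Paley--Zygmund inequality gives $\P(\|X-x\|\ge1/2)\ge1/(15\delta^4)$ for every $x$. Take independent pairs $(X_j,X_j')$ in which, given $X_j=x$, the vector $X_j'$ has the law of $X$ conditioned on $\|X-x\|\ge1/2$. Put $v_j=X_j'-X_j$.

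Let $\alpha''=(\alpha+\alpha')/2$, let $b_1$ be given by Lemma \ref{L2} for $(\alpha,\alpha'',b+1)$, and let $b_2=b_1+2b+2$. Suppose that $(g,y)$ and $G$ satisfy \eqref{sing}. We distinguish two cases according to whether
\begin{equation}\label{line}
\E\int_{-1}^1G\Big(y+\sum_{i\le m}g_iX_i+uv_j\Big)du\le n^{-b_2}
\end{equation}
holds for all $j$.

{\it Case 1: \eqref{line} holds for all $j$.} Put $z_J=y+\sum_{j\notin J}g_jX_j$ and $\Psi(J)=\E(T_JG(z_J))^2$. By Jensen's inequality, $n^{-2b}\le\Psi(J)\le1$. Choose $J$ by Lemma \ref{L1}. Let $W=T_JG(z_J)$ and, for $j\notin J$, let $W_j=T_JG(z_J+g_jv_j)$. Thus $W_j$ is $W$ with $X_j$ replaced by $X_j'$. Comparing $X_j'$ with an independent copy of $X_j$, we get
$$
\E(W_j-W)^2\le30\delta^4\big(\Psi(J)-\Psi(J\cup\{j\})\big)=o(\E W^2).
$$
Consider the probability measure $d\P^*=W^2d\P/\E W^2\le n^{2b}d\P$. Then
$$
\P^*(W_j<W/2)=o(1),\qquad\P^*(W<n^{-b}/2)\le1/4,\qquad\P^*(\|z_J\|>n^{b+1})=o(1),
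$$
the last because $\E\|z_J-y\|^2\le kn$. By Markov's inequality, with $\P^*$-probability at least $1/2$ we have $\|z_J\|\le n^{b+1}$ and $W_j\ge n^{-b}/4$ for at least $\alpha''n$ indices $j\notin J$. The $\P$-probability of this event is at least $n^{-2b}/2$.

For $j\notin J$, the left side of \eqref{line} is the expectation of $\int_{-1}^1T_JG(z_J+uv_j)\,du$. So all these integrals are at most $n^{-b_1}$ outside an event of probability $n^{-2b-1}$. Consequently, with probability at least $n^{-2b}/4$ the following holds:
\begin{quote}
there are $G\in\mathcal G$ and disjoint $I,J$ with $\#I\ge\alpha''n$ such that $\|z_J\|\le n^{b+1}$ and \eqref{peak} holds for $h=T_JG$ and $z=z_J$, with $b+1$ in place of $b$.
\end{quote}
Fix all $X_j,X_j'$ and the sets $I,J$. The substitution $(g,y)\mapsto(g,z_J)$ preserves measure. Once $z_J$ and the $g_j$, $j\notin I$, are fixed, Lemma \ref{L2} applies to the class $T_J\mathcal G$. By Fubini's theorem, the pairs in Case 1 have measure at most $n^{O(1)}C^nn^{-(b+1)n}\le n^{-bn}/2$.

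{\it Case 2: \eqref{line} fails for some $j$.} Let $\Pi$ be the orthogonal projection onto $v_j^\perp$, and define
$$
\widetilde G(x)=\frac1{2n^b}\int_{-n^b}^{n^b}G\Big(x+u\frac{v_j}{\|v_j\|}\Big)du,\qquad x\in v_j^\perp.
$$
For fixed $v_j$, these functions take values in $[0,1]$, vanish outside $\B(n^b)$, and form a class of type $(b,\alpha)$. Moreover, $\int_{v_j^\perp}\widetilde G\le\int G\le n^{-b'}$ and $\int_{-1}^1G(x+uv_j)\,du\le4n^b\widetilde G(\Pi x)$. Put $b_3=b_2+b+1$ and $y'=\Pi(y+g_jX_j)$. The failure of \eqref{line} and Chebyshev's inequality show that, with probability at least $n^{-b_3}$,
$$
\E\Big[\widetilde G\Big(y'+\sum_{i\ne j}g_i\Pi X_i\Big)\,\Big|\,X_j,X_j'\Big]\ge n^{-b_3}\qquad\text{and}\qquad\|y'\|\le n^{b_3}.
$$
If $k=1$, then $\widetilde G$ is a constant not exceeding $n^{-b'}$, so this case does not occur when $b'>b_3$.

If $k>1$, fix $j$, $X_j$, $X_j'$, $g_j$ and the component of $y$ along $v_j$. The vectors $\Pi X_i$, $i\ne j$, satisfy our standing assumptions in $v_j^\perp$, with fourth moment at most $\delta^4$. Take $b'$ from the induction hypothesis for $(\alpha,\alpha'',b_3)$. Then the possible values of $((g_i)_{i\ne j},y')$ have measure at most $n^{-b_3n}$. By Fubini's theorem, the pairs in Case 2 have measure at most $n^{O(1)}n^{-b_3n}\le n^{-bn}/2$.
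\end{proof}

The next lemma is a variant of the level set argument of Hal\'asz \cite{Ha}. Its hypotheses are chosen so that they survive a small change of the set $A$.

\begin{lemma}\label{L4}
Fix $0<a<1$ and $0<\kappa\le1/4$. Let $A\subset\R$ satisfy $0<|A|<\infty$ and $\max_{|u|\le1}\omega_A(u)\ge\kappa$. For every integer $L\ge1$, the set
$$
P=\{u:\ a\le|u|\le1,\ \ \omega_A(iu)\le\kappa/16\ \text{ for }i=1,\dots,L\}
$$
satisfies $|P|\le C(a,\kappa)|A|/L^2$.
\end{lemma}

\begin{proof}
By Plancherel's theorem, $\omega_A(u)=\int(1-\cos tu)\,\mu(dt)$ for a probability measure $\mu$. Let $w\in(0,1]$ be the least positive number with $\omega_A(w)=\kappa$, and let $\Lambda=\{t:|t|w\ge\kappa/2\}$. Since $1-\cos x\le\min(|x|,2)$, we have $\mu(\Lambda)\ge\kappa/4$.

If $|\sin(tu/2)|\ge2/L$, then $L^{-1}\sum_{i\le L}(1-\cos(itu))\ge1/2$. For $u\in P$, such $t$ therefore have $\mu$-measure at most $\kappa/8$, and
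$$
\mu\{t\in\Lambda:|\sin(tu/2)|<2/L\}\ge\kappa/8.
$$
On the other hand, let $D$ be an interval of length $w$. For $t\in\Lambda$, the set $\{u\in D:|\sin(tu/2)|<2/L\}$ has measure at most $C(w+1/|t|)/L\le Cw/L$. Integrating over $t$ gives $|P\cap D|\le Cw/L$.

Partition the line into intervals of length $w$, and let $P^*\subseteq[-2,2]$ be the union of those that meet $P$. Then $|P|\le C|P^*|/L$. We may assume that there is a point $u_0\in P$. By subadditivity, $\omega_A\le\kappa+\kappa/8\le1/2$ on each of the sets $P^*+iu_0$, $1\le i\le L$. No point lies in more than $1+4/a$ of these sets. Hence
$$
L|P^*|\le(1+4/a)\,|\{\omega_A\le1/2\}|\le2(1+4/a)|A|,
$$
and the lemma follows.
\end{proof}

\begin{lemma}\label{L5}
Fix $0<a<1$, $b\ge1$, a Schwartz function $K_0$ with $\int K_0=1$, and numbers
\begin{equation}\label{par}
0<\alpha<\alpha'\le1,\quad0<\beta\le2,\quad\gamma\ge0\qquad\text{with}\qquad\gamma+\alpha\beta<\alpha'/2.
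\end{equation}
Let $\alpha'n\le m\le n$. Let $\mathcal F$ be a class of type $(\gamma,\alpha)$ whose members satisfy
$$
|f(x)|\le\min(1,n^b\|x\|^{-k-1}),\qquad K_0*f=0.
$$
Then the set $\mathcal E$ of pairs $(g,y)\in\R^m\times\B(n^b)$ such that $a\le|g_j|\le1$ for all $j$ and $|Tf(y)|>n^{-\beta}$ for some $f\in\mathcal F$ has measure at most $n^{-cn}$.
\end{lemma}

\begin{proof}
Put $\tau=n^{-\beta}$, and fix $0<\epsilon<1/4$ so small that
\begin{equation}\label{eps}
\alpha'-\epsilon\ge\alpha,\qquad\gamma+\alpha(\beta+4\epsilon)<(\alpha'-\epsilon)(1/2-2\epsilon).
\end{equation}
The bound on $f$ and Chebyshev's inequality give, for all $J$,
\begin{equation}\label{tail}
\|T_Jf\|_1\le Cn^b,\qquad|T_Jf|\le n^{-3}\ \text{ outside }\B(n^{b+3}).
\end{equation}

{\it Step 1: a lower bound in $L^q$.} Fix $J$ with $\#J\le\ell$, and fix $g_j$ for $j\in J$. If $|Tf(y)|>\tau$, the function $G=(|T_Jf|-\tau/2)_+$ satisfies $T_{[m]\setminus J}G(y)\ge\tau/2$. Apply Lemma \ref{L3} to these functions and the remaining weights, with parameters $(\alpha,(\alpha+\alpha')/2,b+3)$, and sum over $J$. After removing from $\mathcal E$ a set of measure at most $4^nn^{-n}$, we have
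$$
|\{|T_Jf|>\tau/2\}|\ge n^{-b'}\qquad\text{whenever }|Tf(y)|>\tau\text{ and }\#J\le\ell.
$$
Fix $q=2r$, with $r$ odd, such that $q\epsilon\ge\max(2b',b+4)$. Then $\|T_Jf\|_q\ge\tau n^{-\epsilon}$ for these $f$ and $J$.

In Steps 2 and 3 we fix one of the remaining pairs $(g,y)$ and a function $f$ with $|Tf(y)|>\tau$. Lemma \ref{L1}, applied to $\Psi(J)=\|T_Jf\|_q^q$, gives a set $J$ with $\#J<\ell$ for which $h=T_Jf$ satisfies
\begin{equation}\label{stable}
\|h\|_q\ge\tau n^{-\epsilon},\qquad\|T_{\{j\}}h\|_q^q\ge\Big(1-\frac{C\log^2n}n\Big)\|h\|_q^q\quad(j\notin J).
\end{equation}

{\it Step 2: approximate periods.} Approximate periods of convolutions in $L^q$ are a familiar tool in additive combinatorics, see \cite{CS}. Here they come from \eqref{stable}. Let $V$ be the difference of two independent copies of $X$, let $\psi(t)=|t|^q\operatorname{sgn}t$, and put
$$
\Omega(x)=\frac{\|\psi(h(\cdot+x))-\psi(h)\|_1}{2\|h\|_q^q}.
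$$
This function is continuous, even, subadditive and at most one. By the Cauchy--Schwarz inequality, $\Omega(x)\le\|h^r(\cdot+x)-h^r\|_2/\|h^r\|_2$.

For all real $s,t$ we have $t^q-s^q-qs^{q-1}(t-s)\ge c(t^r-s^r)^2$. Indeed, by homogeneity it is enough to take $s=1$. Then both sides are polynomials of degree $q$ whose only real zero is a double zero at $t=1$. It follows that $\E Y^q-(\E Y)^q\ge c\operatorname{Var}(Y^r)$ for bounded $Y$. Taking $Y=h(x+g_jX)$, integrating over $x$ and using \eqref{stable}, we obtain
\begin{equation}\label{per}
\E\,\Omega(g_jV)\le Cn^{-1/2}\log n\qquad(j\notin J).
\end{equation}

Next, $|s-t|^q\le2^{q-1}|\psi(s)-\psi(t)|$, so $\|h(\cdot+x)-h\|_q\le2\Omega(x)^{1/q}\|h\|_q$. Since $K_0*h=0$, we have $h=\int K_0(x)(h-h(\cdot-x))\,dx$. Therefore
\begin{equation}\label{osc0}
1\le2\int|K_0(x)|\,\Omega(x)^{1/q}dx.
\end{equation}
Let $\Omega^*(v)=\max_{|u|\le1}\Omega(uv)$, and let $V_1,\dots,V_k$ be independent copies of $V$. By the Paley--Zygmund and Chebyshev inequalities, with probability at least $c$ each $V_i$ has norm at most $C$ and lies at distance at least one from the span of its predecessors. In that event every $x$ is a combination of the $V_i$ with coefficients $O(\|x\|)$. So $\Omega(x)\le C(1+\|x\|)\sum_i\Omega^*(V_i)$, and \eqref{osc0} forces $\sum_i\Omega^*(V_i)\ge c$. Hence, for a constant $\kappa\in(0,1/4]$,
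\begin{equation}\label{osc}
\E\,\Omega^*(V)\ge4\kappa.
\end{equation}

{\it Step 3: passage to a segment.} Let $R=\sqrt n$. For $0<|s|\le1$ and $z\in\R^k$, define
\begin{gather*}
E_s=\{x:h(x)/s>1\},\qquad A=\{u\in[0,R]:z+uV\in E_s\},\\
A^*=\{u\in[0,R]:|h(z+uV)/s-1|\le n^{-\epsilon}\}.
\end{gather*}
Given $V$, draw $(s,z)$ with density $q|s|^{q-1}|A|/(R\|h\|_q^q)$. For $|u|\le1$, Fubini's theorem gives
\begin{gather*}
\int|A\cap(A-u)|\,dz=(R-|u|)\,|E_s\cap(E_s-uV)|,\\
\int q|s|^{q-1}|E_s\cap(E_s-x)|\,ds=(1-\Omega(x))\|h\|_q^q.
\end{gather*}
So the density has total mass one, and $\E[1-\omega_A(u)\mid V]=(1-|u|/R)(1-\Omega(uV))$. In particular,
\begin{equation}\label{transfer}
\Omega(uV)\le\E[\omega_A(u)\mid V]\le\Omega(uV)+n^{-1/2}.
\end{equation}
We claim that, for a suitable constant $b''$, the following hold together with probability at least $\kappa$:
\begin{enumerate}
\item[(i)] $\max_{|u|\le1}\omega_A(u)\ge2\kappa$;
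\item[(ii)] $\omega_A(g_j)\le n^{-1/2}\log^2n$ for all $j$ in a set $I\subseteq[m]\setminus J$ with $\#I\ge(\alpha'-\epsilon)n$;
\item[(iii)] $|A^*|\le n^{-\epsilon/2}|A|$;
\item[(iv)] $|s|\ge s_0:=\tau n^{-2\epsilon}$, $\ \|z\|\le n^{b+4}$ and $|A|\ge n^{-b''}$.
\end{enumerate}
By \eqref{osc} and \eqref{transfer}, property (i) has probability at least $2\kappa$. Each of the others has probability $1-o(1)$. For (ii), by \eqref{per} and \eqref{transfer} the expected number of indices $j\notin J$ that violate the bound is $O(n/\log n)$. For (iii), integration over $z$ and then over $s$ gives
$$
\E\frac{|A^*|}{|A|}\le(1-n^{-\epsilon})^{-q}-(1+n^{-\epsilon})^{-q}=O(n^{-\epsilon}).
$$
For (iv), we first have
$$
\P(|s|<s_0)=\frac{\int\min(|h|,s_0)^q\,dx}{\|h\|_q^q}\le\frac{\|h\|_1}{s_0}\,n^{-q\epsilon}=o(1).
$$
If $|s|\ge s_0$, $\|V\|\le n$ and $A\ne\emptyset$, then $\|z\|\le n^{b+4}$ by \eqref{tail}. Finally, the density of $(s,z)$ is at most $qn^{3q}|A|/R$. So the part of this region where $|A|<n^{-b''}$ has probability $o(1)$ if $b''$ is large. This proves the claim.

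Equip $\R^k\times[-1,1]\times\B(n^{b+4})$ with the product of the law of $V$ and Lebesgue measure. This measure does not depend on $(g,y)$ and has total mass $n^{O(1)}$. The density above is at most $qn^{3q}$, so the triples $(V,s,z)$ satisfying (i)--(iv) have measure at least $n^{-O(1)}$. By Fubini's theorem, it remains to prove the following: for each fixed triple, the vectors $g$ with $a\le|g_j|\le1$ for which (i)--(iv) hold with some $f$ and $J$ have measure at most $n^{-cn}$.

{\it Step 4: counting.} Fix also $I$, $J$, the weights $g_j$ for $j\notin I$, and $p\in\{1,\frac12,\frac14,\dots\}$ such that $pR/2<|A|\le pR$. By (iv) there are $O(\log n)$ possible values of $p$, so these choices cost a factor of at most $C^n$.

The class $T_J\mathcal F$ is now fixed. Take a net in it of radius $\eta=s_0n^{-2\epsilon}p$ for the law of $z+UV$, where $U$ is uniform on $[0,R]$. Let $h'$ be a member of the net within $\eta$ of $h$, and define $A'$ from $h'$ as $A$ was defined from $h$. For $u\in(A\triangle A')\setminus A^*$ we have $|h-h'|(z+uV)\ge s_0n^{-\epsilon}$. Thus
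$$
|A\triangle A'|\le|A^*|+n^{-\epsilon}pR=o(|A|).
$$
It follows that $|A'|\le2pR$ and $\sup_u|\omega_{A'}(u)-\omega_A(u)|=o(1)$. By (i), $\max_{|u|\le1}\omega_{A'}(u)\ge\kappa$. By (ii) and the subadditivity of $\omega_A$, we have $\omega_{A'}(ig_j)=o(1)$ for $j\in I$ and $i\le L=\lfloor n^{1/2-\epsilon}\rfloor$.

By Lemma \ref{L4}, all $g_j$ with $j\in I$ lie in a set that is determined by $h'$ and has measure at most $Cpn^{-1/2+2\epsilon}$. Summing over the net, we see that the possible vectors $(g_j)_{j\in I}$ have measure at most
$$
n^{\gamma n}\Big(\frac{n^{\beta+4\epsilon}}p\Big)^{\alpha n}\big(Cpn^{-1/2+2\epsilon}\big)^{(\alpha'-\epsilon)n}.
$$
Since $p\le1$, this is at most $n^{-cn}$ by \eqref{eps}.
\end{proof}

It remains to treat low frequencies. Choose an even real Schwartz function $K$, depending only on $k$, whose Fourier transform $\widehat K(t)$ equals $1$ for $\|t\|\le1$ and $0$ for $\|t\|\ge2$. Put $K_\sigma(x)=\sigma^{-k}K(x/\sigma)$, and let $\varphi$ be the density of $\Phi$. Estimates of the next kind are standard, see \cite{BR,AU}. We give a proof by Lindeberg's method.

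\begin{lemma}\label{L6}
Let $\sigma=16\delta^2/\sqrt n$. If $\theta\in S^{n-1}$ has at least $n/2$ coordinates with $1/2\le\sqrt n|\theta_j|\le2$, then
$$
\|K_\sigma*F_\theta-\varphi\|_1\le C(k)\,\delta^4\Big(\sum_{j=1}^n\theta_j^4+\max_{j\le n}\Big|\sum_{i\le j}\theta_i^3\Big|\Big).
$$
\end{lemma}

\begin{proof}
Let $Y_j$ be independent, each distributed as $X$ or as $Z$, and let $\nu$ be the law of $\sum\theta_jY_j$ with at most two terms omitted. We claim that the partial derivatives of $K_\sigma*\nu$ of order at most five have $L^1$ norms at most $C(k)$.

Represent $Y_j$ in law as $(Y_j+Y_j')/2+\xi_jU_j$, where $Y_j'$ is an independent copy, $U_j=(Y_j-Y_j')/2$, and the $\xi_j$ are independent signs. We have $\operatorname{cov}(U_j)=I_k/2$ and $\E\|U_j\|^4\le3\delta^4$, whence $\E U_jU_j^T1_{\{\|U_j\|\le4\delta^2\}}\succeq I_k/4$. Let $I$ consist of the indices present in the sum for which $1/2\le\sqrt n|\theta_j|\le2$ and $\|U_j\|\le4\delta^2$, and let $w_j=\theta_jU_j$. By Hoeffding's inequality, applied entrywise,
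$$
I_k/40\preceq\sum_{j\in I}w_jw_j^T\preceq I_k
$$
outside an event of probability $Ce^{-cn}$. The exceptional event contributes $O(\sigma^{-5}e^{-cn})$ to the norms in the claim.

Otherwise, conditionally on all $Y_j,Y_j'$, the law of the sum has a convolution factor $\nu'$ with Fourier transform $\chi(t)=\prod_{j\in I}\cos\langle t,w_j\rangle$. For $\|t\|\le2/\sigma$ we have $|\langle t,w_j\rangle|\le1$. So there $\chi(t)\le e^{-\|t\|^2/80}$, and the derivatives of $\log\chi$ of orders $1,\dots,k+1$ are at most $C(k)(1+\|t\|)$ in modulus. By Fourier inversion and integration by parts, the derivatives of $K_\sigma*\nu'$ of order at most five are bounded by $C(k)(1+\|x\|)^{-k-1}$. Further convolution and averaging do not increase $L^1$ norms, and the claim follows.

Let $p_j$ be the convolution of $K_\sigma$ with the law of $\sum_{i<j}\theta_iX_i+\sum_{i>j}\theta_iZ_i$, where the $Z_i$ are independent copies of $Z$. Let $\mathcal D=\E\langle X,\nabla\rangle^3$. By Taylor's formula and the claim,
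$$
K_\sigma*(F_\theta-\Phi)=\sum_j\E\big[p_j(\cdot-\theta_jX)-p_j(\cdot-\theta_jZ)\big]=-\frac16\sum_j\theta_j^3\,\mathcal Dp_j+\mathcal R,
$$
where $\|\mathcal R\|_1\le C(k)\delta^4\sum_j\theta_j^4$. Also $\|\mathcal Dp_j\|_1\le C(k)\delta^4$. Expanding around the sum with both $j$ and $j+1$ omitted, and using $\E X=\E Z=0$, we get $\|\mathcal D(p_{j+1}-p_j)\|_1\le C(k)\delta^4(\theta_j^2+\theta_{j+1}^2)$. Summation by parts now bounds the cubic term as required. Finally, the moments of $K$ of orders $1,2,3$ vanish, so $\|K_\sigma*\varphi-\varphi\|_1\le C(k)\sigma^4\le1/n\le\sum_j\theta_j^4$.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
We first choose the parameters. If $\alpha\ge1/2$, take $\beta=1/(2\alpha)-\varepsilon/2$. If $\alpha<1/2$, take $1<\beta<\min(2,1/(2\alpha))$. In both cases take $\gamma>0$ small. If instead $\#\fC\le n^{(1/2-\varepsilon)n}$, take $\gamma=1/2-\varepsilon$, $\beta=2$ and $\alpha=\varepsilon/4$. In every case the indicators of $\fC$ have type $(\gamma,\alpha)$, and \eqref{par} holds for some $\alpha'<1$. It suffices to prove \eqref{main} with $Cn^{-\beta}$ as its last term. We may assume that $\rho\ge e^{-\sqrt n}$, since otherwise the bound is trivial.

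Let $m=\lceil\alpha'n\rceil$. Choose $0<a_0<1$ so that the modulus of a standard normal variable lies in $[a_0,1/a_0]$ with probability greater than $\alpha'$. Let $\mathbb Q_1$ be the set of $\theta$ that satisfy the hypothesis of Lemma \ref{L6} and have at least $m$ coordinates with $a_0\le\sqrt n|\theta_j|\le1/a_0$. The modulus of a standard normal variable lies in $[1/2,2]$ with probability greater than $0.57$. Hence, writing $\theta$ as a normalized Gaussian vector, we get $\lambda_{n-1}(\mathbb Q_1)\ge1-Ce^{-cn}$.

For $B\in\fC$, put $B'=B\cap\B(n)$ and
$$
f_B(x)=\frac{1_{B'}-K_\sigma*1_{B'}}{1+\|K\|_1}\Big(\frac x{a_0\sqrt n}\Big),\qquad g=a_0\sqrt n\,\theta,
$$
with $\sigma$ as in Lemma \ref{L6}. Since $K$ is even, Chebyshev's inequality gives
\begin{equation}\label{split}
\Delta(\theta,\fC)\le C(k)\sup_{B\in\fC}\Big|\E f_B\Big(\sum_{j\le n}g_jX_j\Big)\Big|+\|K_\sigma*F_\theta-\varphi\|_1+\frac{2k}{n^2}.
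\end{equation}
The class $\{f_B\}$ has type $(\gamma,\alpha)$, because $|f_B-f_{B_1}|$ is bounded by a fixed Markov kernel applied to $1_{B\triangle B_1}$. It satisfies the other hypotheses of Lemma \ref{L5} with $b=2(k+1)$ and $K_0=K_{32a_0\delta^2}$, since $K_{2\sigma}*K_\sigma=K_{2\sigma}$. Let $\mathcal E$ be the set in that lemma for $a=a_0^2$.

Let $\mathcal N$ be the set of $\theta\in\mathbb Q_1$ for which the supremum in \eqref{split} exceeds $2n^{-\beta}$. Let $\mathcal N_0$ be its part on which $a\le|g_j|\le1$ for all $j\le m$. By permutation invariance, $\lambda_{n-1}(\mathcal N)\le2^n\lambda_{n-1}(\mathcal N_0)$.

Put $y=\sum_{j>m}g_jX_j$, so that the expectation in \eqref{split} equals $\E\,Tf_B(y)$. For $\theta\in\mathcal N_0$ there is then a set $B$ such that $|Tf_B(y)|>n^{-\beta}$ with probability at least $n^{-\beta}$. We also have $\P(\|y\|>n^2)\le k/n^3$. By truncation and Hoeffding's inequality, $\Sigma=\sum_{j>m}X_jX_j^T\succeq I_k$ outside an event of probability $Ce^{-cn}$. Therefore
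$$
\P\big((g_1,\dots,g_m,y)\in\mathcal E,\ \Sigma\succeq I_k\big)\ge n^{-\beta}/2\qquad(\theta\in\mathcal N_0).
$$
Now fix $X_{m+1},\dots,X_n$ with $\Sigma\succeq I_k$, and let $\theta$ be uniform. Then $(g_1,\dots,g_m,\Sigma^{-1/2}y)$ is an orthogonal projection, of rank $l=m+k\le n-2$, of a uniform point on the sphere of radius $a_0\sqrt n$. Its density is at most
$$
\frac{\Gamma(n/2)}{\Gamma((n-l)/2)\,(\pi a_0^2n)^{l/2}}\le(2\pi a_0^2)^{-l/2}\le a_0^{-n}.
$$
Since $\det\Sigma\ge1$, the same bound holds for the density of $(g_1,\dots,g_m,y)$. By Fubini's theorem and Lemma \ref{L5},
$$
\lambda_{n-1}(\mathcal N)\le2^{n+1}n^\beta a_0^{-n}|\mathcal E|\le e^{-n}.
$$
Thus $\mathbb Q_2=\mathbb Q_1\setminus\mathcal N$ has measure at least $1-\rho/2$.

We finish with moment bounds for the weights, in the manner of \cite[Lemma 4.1]{KS}. Under $\lambda_{n-1}$, the $L^p$ norm of $\theta_j$ is at most $C\sqrt{p/n}$, with an absolute constant. So the $L^p$ norms of $\sum\theta_j^4$ and $\sum\theta_j^6$ are at most $Cp^2/n$ and $Cp^3/n^2$. Take $p=\log(8/\rho)$. Each sum exceeds $e$ times its bound with probability at most $\rho/8$. Given the moduli $|\theta_j|$, the signs are independent. Hence Hoeffding's maximal inequality gives $\max_j|\sum_{i\le j}\theta_i^3|\le(2p\sum\theta_j^6)^{1/2}$ outside a set of measure $\rho/4$. We obtain a set $\mathbb Q_3$ of measure at least $1-\rho/2$ on which
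$$
\sum_j\theta_j^4+\max_j\Big|\sum_{i\le j}\theta_i^3\Big|\le\frac{C\log^2(1/\rho)}n
$$
with an absolute constant $C$. On $\mathbb Q=\mathbb Q_2\cap\mathbb Q_3$, the required bound follows from \eqref{split} and Lemma \ref{L6}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(a) Let $\mathbb K\subset\R$ be a countable field containing the coordinates of all atoms of $X$. The sets
$$
B_t=(\mathbb Kt_1+\dots+\mathbb Kt_n)^k,\qquad t\in\R^n,
$$
are countable and form an admissible class. We have $F_\theta(B_\theta)=1$ and $\Phi(B_\theta)=0$. Suppose that $x_1,\dots,x_{n+1}$ are shattered. For each $i$, some $B_t$ contains $x_1,\dots,x_{i-1}$ but not $x_i$. So the $\mathbb K$-linear span of the coordinates of $x_1,\dots,x_i$ grows strictly at every step, and its final dimension is at least $n+1$. Then no $B_t$ contains all the points, a contradiction.

(b) Rescale $w$ so that $\langle w,X\rangle\in x_0+\mathbb Z$ almost surely. Choose $t_0>0$ such that, for all $t\ge t_0$, the law of $t\langle w,Z\rangle$ modulo one gives mass at most $1/4$ to every arc of length $1/5$. Let $Q=\lceil100\|w\|\sqrt n\rceil$, and consider the $N=10Q^n$ sets
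$$
A_{i,l}=\Big\{x:\ it_0\langle w,x\rangle\in\Big[\frac l{10},\frac{l+2}{10}\Big)+\mathbb Z\Big\},\qquad1\le i\le Q^n,\quad0\le l\le9.
$$
Given $\theta$, Dirichlet's theorem on simultaneous approximation provides $i\le Q^n$ and integers $n_j$ with $|it_0\theta_j-n_j|\le1/Q$ for all $j$. Modulo one, $it_0\langle w,\sum\theta_jX_j\rangle$ is the constant $x_0\sum n_j$ plus a centered variable of variance at most $n\|w\|^2/Q^2\le10^{-4}$. This variable is at most $1/20$ in modulus with probability at least $0.96$. Hence, for some $l$,
\begin{equation}\label{low}
F_\theta(A_{i,l})-\Phi(A_{i,l})\ge0.96-0.25>1/2.
\end{equation}

(c) Each $A_{i,l}$ is the preimage of $i$ arcs under the map $x\mapsto t_0\langle w,x\rangle\bmod1$. So all these sets are unions of cells of one Borel partition with at most $N^2$ cells. Put
$$
d=\lfloor\alpha n\rfloor,\qquad r=\lceil3\log_2n\rceil,\qquad M=\big\lceil(2N)^{1/(d-r)}\big\rceil\le Cn^{1/(2\alpha)}.
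$$
Split each $A_{i,l}$ into $M$ parts by giving its cells independent uniform colors from $\{1,\dots,M\}$, independently for different $(i,l)$. Let $\fC$ consist of all the parts. Whatever the colors are, \eqref{low} gives $\Delta(\theta,\fC)\ge1/(2M)$ for every $\theta$.

Suppose that $d+1$ points are shattered by $\fC$. They lie in different cells, and any $d+1-r$ of them are contained in $2^r$ different members of $\fC$. These members come from different pairs $(i,l)$, since the parts of one set are disjoint. For $d+1-r$ given cells, the probability of this is at most
$$
\big(NM^{-(d-r)}\big)^{2^r}\le2^{-n^3}.
$$
There are at most $N^{2n}=2^{O(n^2\log n)}$ choices of the cells. So, for large $n$, some coloring gives a class of VC dimension at most $d$.
\end{proof}

\end{document}
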